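# Best Action Selection That Never Favors a Worse Action

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A player explores $K$ actions with random rewards and costs for $n$ rounds, and must name the action with the largest ratio of expected reward to expected cost. The mechanisms of Xia, Qin, Yu and Liu err with exponentially small probability, yet at every budget they can be far worse than a random guess. We ask what it costs to be *order-preserving*: at every budget and on every instance, a worse action must never be recommended with higher probability than a better one.

For uniform exploration, it costs nothing in the exponent. For every $K$, we construct an order-preserving mechanism with exactly the error exponent of the empirical-ratio rule on every Bernoulli instance. No other fixed design has this property: with proportions $w$, the fraction of the exponent that can be guaranteed is exactly $\min_i w_i/\max_i w_i$. With known, unequal, deterministic costs, the loss is unbounded. We also give an adaptive order-preserving mechanism that matches the guarantee of successive elimination up to an absolute constant in the exponent. Both the construction and the lower bounds rest on ties between actions with complex-valued means.

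**Keywords:** Best Arm Identification, Fairness, Unbiased Selection, Large Deviations

## 1. INTRODUCTION

An advertiser tries several keywords and keeps the one with the most clicks per unit of payment. If the trial is short, she cannot expect to be right with high probability. She might still expect to do no worse than if she had drawn a keyword from a hat.

A firm benchmarks several cloud providers and signs with the one that offers the most performance per dollar. The providers have a similar expectation. Equally good providers should win equally often, and a better provider should never be at a disadvantage.

In a conventional Bernoulli bandit with equal sample sizes, a monotone coupling shows that the empirical winner meets both expectations. This fails for the ratio objective of Xia et al. [1], where equally good actions can have very different distributions. We study whether the property can be restored without slowing the decay of the error.

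**Model Setup** We use the model of [1]. Action $i\in[K]$ yields a reward and a cost in $[0,1]$ with means $\lambda_i,\mu_i\in(0,1)$, independently of each other and of the past. After at most $n$ rounds, of which $T_i(n)$ go to action $i$, the player recommends $J_n$. Write $\theta=(\lambda_1,\mu_1,\dots,\lambda_K,\mu_K)$ and $p_i=\mathbb P\{J_n=i\}$. A mechanism is *order-preserving* if, for every $n$ and every instance,
$$\lambda_i/\mu_i\ge\lambda_j/\mu_j\quad\Longrightarrow\quad p_i\ge p_j. \tag{1}$$
In particular, tied actions are recommended equally often, and a best action is recommended with probability at least $1/K$.

When discussing errors, we assume a unique best action and label it 1. The error probability is $\mathscr E_n=1-p_1$, and the *exponent* is $\liminf_n-\frac1n\ln\mathscr E_n$. A *design* is a positive probability vector $w$. A mechanism has design $w$ if each $T_i(n)$ is deterministic and equals $w_in+O(1)$.

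**Proposed Mechanisms** The mechanism $\mathcal M_{\rm OP}(w)$ samples according to $w$ and recommends from a slightly perturbed version of the empirical-ratio rule. The adaptive mechanism $\mathcal M_{\rm AOP}$ learns a design by elimination and then calls $\mathcal M_{\rm OP}$.

**Theoretical Results** With the uniform design, $\mathcal M_{\rm OP}$ is order-preserving and keeps the exact exponent of uniform exploration (Theorem 2). The mechanism $\mathcal M_{\rm AOP}$ keeps the elimination guarantee of [1] up to a constant (Theorem 6). We determine the worst-case price of (1) for every fixed design, and show that adaptivity cannot always remove it (Theorem 7). In the degenerate cases of [1], the price is unbounded (Theorem 9).

## 2. RELATED WORK

*Fixed budget identification:* Xia et al. [1] analyze uniform exploration $\mathcal M_{\rm U}$, successive elimination $\mathcal M_{\rm SE}$, and a confidence bound mechanism $\mathcal M_{\rm RCB}$, building on [2]. Exact exponents of fixed designs go back to Glynn and Juneja [3]. Recent work studies which exponents a single algorithm can attain on all instances [4, 5]. These works do not impose (1).

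*Exact guarantees from samples:* Joseph et al. [6] ask a regret-minimizing learner never to favor a worse arm, but allow a failure probability. Dughmi et al. [7] obtain exact incentive compatibility from Bernoulli factories, whose sample sizes are random and unbounded. Gupta and Miescke [8] show that, for normal means, the natural selection rule is minimax only when the sample means have equal variances. Our Theorem 7 also singles out equal sampling, but it concerns the exponents of all order-preserving rules.

*Unbiased tests:* For $K=2$, condition (1) asks for an unbiased level-$\frac12$ test of $\lambda_1\mu_2\le\lambda_2\mu_1$. Hwang and Buehler [9] treat products and quotients of Bernoulli parameters by inverse sampling, again without a fixed budget. Linnik [10] uses analytic continuation and ideals of holomorphic functions to study similar tests. The closest recent work is by McCormack [11], who characterizes when unbiased tests exist in multinomial models, and how many samples they need, through their power polynomials. We use the same polynomial representation, together with Hörmander's method of cutting off and correcting [12]. We know of no earlier result that attains the optimal error exponent under (1), even for two actions.

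## 3. MECHANISMS

We first show that a new mechanism is needed.

**PROPOSITION 1.** *For every $n>K$, the supremum of $\mathscr E_n$ over Bernoulli instances is 1 for each of $\mathcal M_{\rm U}$, $\mathcal M_{\rm SE}$ and $\mathcal M_{\rm RCB}$.*

PROOF. Let $(\lambda_1,\mu_1)=(2u,u)$, and let all other means be $1-u$. With probability at least $1-3nu$, action 1 produces only zeros and the others only ones. Since [1] sets $0/0=0$, all three mechanisms then err. Let $u\to0$. □

Changing the convention for $0/0$ does not help. Take $(\lambda_1,\mu_1,\lambda_2,\mu_2)=(4v^2,v,v,\frac12)$ with $v=n^{-2/3}$. With probability tending to 1, the average reward of action 1 is the only zero average, and $\mathcal M_{\rm U}$ errs.

For $K=2$ there is an easy repair. Multiply each reward of one action by a cost of the other, and compare the two binomial totals. However, if all four means are scaled by a small $v$, both totals vanish with probability $e^{-O(v^2)n}$, whereas $\mathcal M_{\rm U}$ has an exponent of order $v$.

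**Notation.** Our mechanisms replace every observation $X$ by a Bernoulli$(X)$ draw, which preserves the means. We call the $2K$ coordinates *coins*, index them by $c$, and put $w_c=w_i$ for both coins of action $i$. The Bernoulli KL divergence is $D(\cdot\|\cdot)$. For $x=(x_i^\lambda,x_i^\mu)_{i\in[K]}\in[0,1]^{2K}$, define
$$g_{ij}=x_i^\lambda x_j^\mu-x_j^\lambda x_i^\mu,\qquad \sigma_i=x_i^\lambda+x_i^\mu,\qquad \varrho_{ij}=\frac{g_{ij}}{\sigma_i+\sigma_j},$$
$$\Gamma_i=\min_{j\ne i}\varrho_{ij},\qquad G_i=\prod_{j\ne i}g_{ij},$$
with $0/0=0$. The gap $\varrho_j$ of [1] is $\varrho_{1j}(\theta)$. We will use that
$$\varrho_{ij}\text{ and }\Gamma_i\text{ are 1-Lipschitz in }\|\cdot\|_\infty,\qquad|\varrho_{ij}|\le\tfrac12,\qquad|g_{ij}|\ge4\varrho_{ij}^2. \tag{2}$$
To check this, write $\varrho=(ab-a'b')/\sigma$ with $\sigma=a+b+a'+b'$. Since $-\min(a',b')\le\varrho\le\min(a,b)$, the partial derivatives have absolute values $(b-\varrho)/\sigma$, $(a-\varrho)/\sigma$, $(b'+\varrho)/\sigma$ and $(a'+\varrho)/\sigma$. These sum to 1. The other two claims follow from $\varrho\le(a+b)/4$ and symmetry.

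Let $N_c=\lfloor w_cn\rfloor$. In multi-index notation, a polynomial $F$ of degree at most $N_c$ in each coordinate has a unique Bernstein expansion
$$F(\theta)=\sum_kF[k]\,P_\theta(k),\qquad P_\theta(k)=\binom Nk\theta^k(1-\theta)^{N-k}.$$
Suppose that $\sum_ip_i=1$ and all $p_i[k]\ge0$. Then recommending $i$ with probability $p_i[k]$, after seeing success counts $k$, gives selection probabilities $p_i(\theta)$.

**The construction.** Put
$$\gamma=n^{-1/4},\qquad r=\lceil n^{3/4}\rceil,\qquad \varepsilon=e^{-n^{1/3}},\qquad m_c=N_c-2r.$$
Let $Z=\{x:\Gamma_i(x)\le\gamma\text{ for all }i\}$ be the set of points with no clear winner. If $w$ is not uniform, add to $Z$ all points that have a coordinate equal to 1. With $\Theta_n=[\frac1n,1-\frac1n]^{2K}$, define
$$L(x,\theta)=\sum_cm_cD(x_c\|\theta_c),\qquad V(\theta)=\min_{y\in Z}L(y,\theta),$$
$$s(x)=\min\Big\{1,\ \inf_{\theta\in\Theta_n}e^{L(x,\theta)-V(\theta)}\Big\}. \tag{3}$$
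One can read $s(x)$ as the probability with which we can afford to disregard the data $x$. It is positive everywhere and equals 1 on $Z$.

Let $\hat x_c$ be the average of the first $m_c$ flips of coin $c$. Define the polynomials
$$S(\theta)=\mathbb E_\theta\, s(\hat x),\qquad h_i(\theta)=\mathbb E_\theta\big[(1-s(\hat x))\mathbf 1\{\Gamma_i(\hat x)>\gamma\}\big].$$
At most one $\Gamma_i$ is positive at any point, so $S+\sum_ih_i=1$. The probability mass $S$ will be distributed by the lottery
$$\pi_i=\frac1K+\frac1{2K}\Big(q_i-\frac1K\sum_jq_j\Big),\qquad q_i(x)=x_i^\lambda\prod_{l\ne i}\frac{\sigma_l(x)}2.$$

> **Algorithm 1: Order-Preserving Mechanism $\mathcal M_{\rm OP}(w)$**
> 1. If $n$ is below a threshold $n_0(K,w)$, return a uniformly random action.
> 2. For each $i$, find a real polynomial $Q_i$ such that $R_i=h_i-G_iQ_i$ has degree at most $N$ and $|R_i[k]|\le\varepsilon S[k]$ for all $k$.
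> 3. Set $p_i=h_i-R_i+\pi_iS+\frac1K\sum_jR_j$.
> 4. Select each action $i$ for $\lfloor w_in\rfloor$ rounds and record the success counts $k$. Return $i$ with probability $p_i[k]$.

For each $i$, line 2 is a linear feasibility problem with at most $(n+1)^{2K}$ unknowns. It does not depend on the instance.

The adaptive mechanism uses the schedule of [1, 2]. As in [13], it removes actions according to empirical gaps. Let $H(K)=\frac12+\sum_{k=2}^K\frac1k$ and $b_k=1/(kH(K))$.

> **Algorithm 2: Adaptive Order-Preserving Mechanism $\mathcal M_{\rm AOP}$**
> 1. Set $n'=\lfloor n/2\rfloor$. Initially all actions survive.
> 2. For $k=K,\dots,2$: bring each survivor to $\lfloor b_kn'\rfloor$ selections. Find distinct survivors $i,j$ that maximize the empirical $\varrho_{ij}$ (empty averages count as 0). Remove $j$ and set $w_j=b_k$.
> 3. Give the last survivor weight $b_2$.
> 4. Run $\mathcal M_{\rm OP}(w)$ for $n'$ fresh rounds, with all observations multiplied by $3/4$.

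## 4. MECHANISM ANALYSIS

Define
$$I_w(\theta)=\min_{x:\,\Gamma_1(x)\le0}\ \sum_cw_cD(x_c\|\theta_c),\qquad F_w(\theta)=\min_c\,w_cD(1\|\theta_c).$$
The empirical-ratio rule is correct when the empirical $\Gamma_1$ is positive, and wrong when it is negative. The set $\{\Gamma_1\le0\}$ is the closure of $\{\Gamma_1<0\}\cap(0,1)^{2K}$. By Cramér's theorem, $I_w$ is therefore the exact exponent of that rule under design $w$ on Bernoulli instances. We write $I_{\rm U}$ for the uniform case, which is the exponent of $\mathcal M_{\rm U}$.

**THEOREM 2.** *For every $K$ and $w$, there is a threshold $n_0$ for which $\mathcal M_{\rm OP}(w)$ is well defined and order-preserving. If $w$ is uniform, then on every instance*
$$\lim_{n\to\infty}-\tfrac1n\ln\mathscr E_n=I_{\rm U}(\theta).$$
*For any other $w$, the exponent is at least $\min\{I_w(\theta),F_w(\theta)\}$.*

By (2) and Pinsker's inequality, $I_{\rm U}\ge\frac2K\min_{j\ge2}\varrho_j^2$. So the exponent in Theorem 1 of [1] is also retained for all distributions on $[0,1]$.

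The proof has five steps. Throughout, $n$ is large in terms of $K$ and $w$. The constants $C,c_0>0$ depend only on $K$ and $w$, and may change between occurrences.

### (S1) Properties of $S$

For $z\in\mathbb C^{2K}$, put
$$t_c=|z_c|+|1-z_c|\ge1,\qquad\vartheta(z)_c=|z_c|/t_c,\qquad\Psi(z)=S(\vartheta(z))\,t^{m+r},$$
where $t^M=\prod_ct_c^{M_c}$. Suppose the Bernstein coefficients of $F$ in degree $M$ are bounded in modulus by those of $F'$. The triangle inequality then gives
$$|F(z)|\le F'(\vartheta(z))\,t^M. \tag{4}$$

**LEMMA 3.**

*(a) $S\ge n^{-C}e^{-V}$ on $[0,1]^{2K}$, and $S\le n^Ce^{-V}$ on $\Theta_n$.*

*(b) If $\theta\in[0,1]^{2K}$ and $\Gamma_i(\theta)\le\gamma/2$, then $h_i(\theta)\le e^{-c_0\sqrt n}S(\theta)$.*

*(c) $\ln\Psi$ is plurisubharmonic, and $\Psi(z')\le2\Psi(z)$ whenever $\|z'-z\|_\infty\le\delta:=n^{-4}$.*

*(d) For every count vector $k$, some $\theta\in(0,1)^{2K}$ satisfies $S(\theta)\le n^CS[k]P_\theta(k)$.*

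PROOF. For a real vector $0\le\xi\le m$, let $E_m(\xi)=\sum_cm_c\,\mathrm{ent}(\xi_c/m_c)$, where ent is the binary entropy in nats. Recall that $n^{-C}e^{E_m(k)}\le\binom mk\le e^{E_m(k)}$.

Put $B(\xi)=\ln s(\xi/m)+E_m(\xi)$. By (3), $B$ is the infimum of $E_m$ and of affine functions whose slopes are bounded by $\ln n$. Hence $B$ is concave and continuous. Moving one coordinate by at most 1 changes $E_m$ and $B$ by at most $1+\ln n$, and changes $\ln s$ by at most $1+2\ln n$.

(a) The upper bound follows from (3) and $\mathbb P_\theta\{\hat x=x\}\le e^{-L(x,\theta)}$. For the lower bound, assume $V(\theta)<\infty$ and let $y\in Z$ attain it. Round $m_cy_c$ up if $\theta_c\ge\frac12$, and down otherwise, obtaining $k$. This rounding does not decrease $\theta^{my}(1-\theta)^{m-my}$. Since $B(my)=E_m(my)$, the outcome $\hat x=k/m$ alone contributes at least $n^{-C}e^{-L(y,\theta)}$ to $S(\theta)$.

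(b) Let $x$ be a possible value of $\hat x$ with $\Gamma_i(x)>\gamma$. The segment from $\theta$ to $x$ contains a point $y$ with $\Gamma_i(y)=\gamma/2$. Then $y\in Z$, and $\|x-y\|_\infty\ge\gamma/2$ by (2). Each $y_c$ lies between $\theta_c$ and $x_c$, so
$$D(x_c\|\theta_c)\ge D(x_c\|y_c)+D(y_c\|\theta_c).$$
Pinsker's inequality gives $L(x,\theta)\ge V(\theta)+\frac12\gamma^2\min_cm_c$. Sum over $x$ and apply (a).

(c) Write $\Psi(z)$ as a sum over all outcomes of $m_c+r$ flips of each coin. Each term is $s(\hat x)$ times a factor $|z_c|$ for every success and $|1-z_c|$ for every failure. This is a positive sum of moduli of holomorphic functions, so its logarithm is plurisubharmonic.

Now replace $z$ by $z'$ one flip at a time. As a function of one flip's factors, the sum is $A_1|z_c|+A_0|1-z_c|$, where $A_0$ and $A_1$ are within a factor $en^2$ of each other. It is at least $\min(A_0,A_1)$ and changes by at most $\delta(A_0+A_1)$. There are at most $2n$ flips, and $(1+4n^2\delta)^{2n}\le2$.

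(d) We have
$$S[k]\binom Nk=\sum_{k'+k''=k}s(k'/m)\binom m{k'}\binom{2r}{k''}.$$
Let $\Phi(\xi)=\max\{B(\xi')+E_{2r}(\xi''):\xi'+\xi''=\xi\}$. Rounding $\xi'$ down and $\xi''$ up shows that the sum above is within a factor $n^C$ of $e^{\Phi(k)}$.

The function $\Phi$ is concave and upper semicontinuous, so it is the infimum of its affine majorants. Hence some $\eta\in\mathbb R^{2K}$ satisfies $\Phi(\xi)+\langle\eta,\xi\rangle\le\Phi(k)+\langle\eta,k\rangle+1$ for all $\xi$. Choose $\theta_c/(1-\theta_c)=e^{\eta_c}$. Every term of the Bernstein expansion of $S(\theta)$ is then at most $n^C$ times the $k$-th term. □

### (S2) Complex ties

Condition (1) forces $p_i=p_j$ on real ties. Since $p_i-p_j$ is a polynomial, it must then vanish on the whole complex quadric $g_{ij}=0$. We therefore need to control $h_i$ there. The next lemma is where the ratio objective and equal sampling enter.

**LEMMA 4.** *Let $\tau=(\gamma^2/2)^{K-1}$. If $z\in\mathbb C^{2K}$ and $|G_i(z)|\le\tau$, then $|h_i(z)|\le e^{-c_0\sqrt n}\Psi(z)$.*

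PROOF. Put $\theta=\vartheta(z)$. If $\Gamma_i(\theta)\le\gamma/2$, use (4) and Lemma 3(b).

Otherwise, choose $j\ne i$ with $|g_{ij}(z)|\le\gamma^2/2$, and write
$$A=\theta_i^\lambda\theta_j^\mu,\qquad A'=\theta_j^\lambda\theta_i^\mu,\qquad\rho=t_j^\lambda t_i^\mu.$$
By (2), $A-A'>\gamma^2$. Since $|z_c|=t_c\theta_c$, we also have
$$A\le|z_i^\lambda z_j^\mu|\le\rho A'+\gamma^2/2. \tag{5}$$
Thus $(\rho-1)A'\ge(A-A')/2>0$. Since $2A'\le\sigma_i(\theta)+\sigma_j(\theta)$, it follows that
$$\rho\ge1+\varrho_{ij}(\theta)\ge1+\gamma/2. \tag{6}$$

We claim that
$$e^{V(\theta)}\le t^m. \tag{7}$$
To prove this, we raise the two coordinates $\theta_j^\lambda,\theta_i^\mu$ to obtain a point $y$. We use $D(y_c\|\theta_c)\le\ln(y_c/\theta_c)$, which holds for $y_c\ge\theta_c$.

- If $w$ is uniform, raise them within $[0,1]$ until their product is $\min\{1,\rho A'\}$. All $m_c$ are equal, so $L(y,\theta)\le m_c\ln\rho$, however the increase is divided.
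- If $w$ is not uniform and $t_c\theta_c\ge1$ for one of the two coins, raise only that coin to 1. Then $y\in Z$ and $L(y,\theta)\le m_c\ln t_c$, which proves (7).
- In the remaining case, set $y_c=t_c\theta_c$ for both coins.

In the first and third cases, $e^{L(y,\theta)}\le t^m$, and (5) gives $g_{ij}(y)\le\gamma^2/2$. By (2), $\Gamma_i(y)<\gamma/2$. The segment from $\theta$ to $y$ therefore meets $Z$, and convexity of $L(\cdot,\theta)$ proves (7).

For $l\ne i$ we have $\Gamma_l(\theta)<0$. Lemma 3(b) then gives $1-h_i(\theta)=S(\theta)+\sum_{l\ne i}h_l(\theta)\le2S(\theta)$. Apply (4) to $1-h_i$, then (7) with Lemma 3(a), and finally (6):
$$|h_i(z)|\le1+2S(\theta)t^m\le n^CS(\theta)t^m\le n^C(1+\gamma/2)^{-r}\,\Psi(z).$$
The lemma follows because $r\gamma\ge\sqrt n$. □

### (S3) Division with a small remainder

We use Theorem 4.4.2 of Hörmander [12] in the following form. Let $\varphi$ be plurisubharmonic on $\mathbb C^d$, and let $\alpha$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\varphi}<\infty$. Then $\bar\partial u=\alpha$ has a solution with
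$$\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-\varphi}.$$

**PROPOSITION 5.** *Line 2 of Algorithm 1 is feasible for all large $n$.*

PROOF. Drop the index $i$. Fix a smooth $\chi_0:\mathbb C\to[0,1]$ that equals 1 on $\{|\zeta|\le\frac12\}$ and 0 on $\{|\zeta|\ge1\}$. Put $\chi=\chi_0(G/\tau)$. The function $f=(1-\chi)h/G$, extended by zero where $G=0$, is smooth. The form $\alpha=\bar\partial f=-(h/G)\bar\partial\chi$ is closed and supported on $\{\tau/2\le|G|\le\tau\}$.

Let $\Lambda=\prod_ct_c$. Then $\ln\Lambda$ is plurisubharmonic and $\int\Lambda^{-4}<\infty$. Moreover, $1+|z|^2\le C\Lambda^2$ and $|G|+|\nabla G|\le C\Lambda^{2K-2}$. Since $\tau^{-1}\le n^C$, Lemma 4 gives
$$|\chi h|\le e^{-c_0\sqrt n}\Psi,\qquad|\alpha|\le e^{-c_0\sqrt n}\Psi\Lambda^{2K-2}.$$

Apply Hörmander's theorem with $\varphi=2\ln\Psi+4K\ln\Lambda$ to obtain $u$. Then $Q=f-u$ is entire, and so is $R=h-GQ=\chi h+Gu$. The bounds above give
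$$\int|R|^2\Psi^{-2}\Lambda^{-8K}\le e^{-c_0\sqrt n}.$$
Use the mean value inequality for $|R|^2$ on polydiscs of radius $\delta$. On such a polydisc, $\Psi$ and $\Lambda$ vary by bounded factors, by Lemma 3(c). Since $r\ge4K$, we obtain
$$|R(z)|\le e^{-c_0\sqrt n}\Psi(z)\Lambda^{4K}\le e^{-c_0\sqrt n}S(\vartheta(z))\,t^N. \tag{8}$$
Now $S\le1$ on the cube and $t_c\le1+2|z_c|$. By Liouville's theorem, $R$ is a polynomial of degree at most $N$. The function $Q$ is entire and rational, so it too is a polynomial.

It remains to bound the coefficients. With $z_c=\zeta_c/(1+\zeta_c)$,
$$\sum_kR[k]\binom Nk\zeta^k=(1+\zeta)^NR(z).$$
Fix $\theta\in(0,1)^{2K}$. On the torus $|\zeta_c|=\theta_c/(1-\theta_c)$ we have $\vartheta(z)=\theta$ and $|1+\zeta_c|\,t_c=1/(1-\theta_c)$. Cauchy's estimate and (8) give
$$|R[k]|P_\theta(k)\le e^{-c_0\sqrt n}S(\theta).$$
Choosing $\theta$ by Lemma 3(d) yields $|R[k]|\le\varepsilon S[k]$. Finally, $h$ and $G$ are real, so we may replace the coefficients of $Q$ and $R$ by their real parts. □

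### (S4) Validity and order preservation

Take any solution of line 2. By construction, $\sum_ip_i=1$. The polynomial $\pi_i-\frac1{2K}$ is multi-affine and nonnegative at the vertices of the cube. Its product with $S$ therefore has nonnegative Bernstein coefficients. So
$$p_i[k]\ge\Big(\frac1{2K}-2\varepsilon\Big)S[k]\ge0,$$
and the mechanism is well defined.

Fix a real instance $\theta$. We bound $Q_i(\theta)$ in two cases.

*Case 1: $\Gamma_i(\theta)\le\gamma/4$.* If $\|z-\theta\|_\infty\le\delta$, then $t_c\le1+2\delta$ and $\|\vartheta(z)-\theta\|_\infty\le3\delta$. By (2), (4) and Lemma 3(b,c),
$$|G_i(z)Q_i(z)|\le|h_i(z)|+|R_i(z)|\le6\varepsilon S(\theta).$$
Let $v$ have entries $(1,0)$ at action $i$ and $(0,1)$ at every other action. Then $\zeta\mapsto G_i(\theta+\zeta v)$ is monic of degree $2K-2$. By Jensen's formula, the mean of its log-modulus on $|\zeta|=\delta$ is at least $(2K-2)\ln\delta$. Since $\ln|Q_i(\theta+\zeta v)|$ is subharmonic in $\zeta$,
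$$|Q_i(\theta)|\le6\varepsilon\delta^{2-2K}S(\theta)\le n^C\varepsilon S(\theta).$$

*Case 2: $\Gamma_i(\theta)>\gamma/4$.* By (2), $G_i(\theta)\ge(\gamma^2/4)^{K-1}$. Also $G_iQ_i=h_i-R_i\ge-\varepsilon S$ at $\theta$. Hence $G_i(\theta)>0$ and $Q_i(\theta)\ge-n^C\varepsilon S(\theta)$.

Now suppose that $i\neq j$ and $g_{ij}(\theta)\ge0$. Put $U=g_{ij}\prod_{l\ne i,j}\sigma_l\ge0$. Since $|g_{il}|,|g_{jl}|\le\sigma_l$, we have $|G_i|,|G_j|\le U$. Direct calculation gives $\pi_i-\pi_j=U/(K2^K)$. Action $j$ falls under Case 1. Whichever case applies to $i$,
$$p_i-p_j=G_iQ_i-G_jQ_j+(\pi_i-\pi_j)S\ \ge\ \Big(\frac1{K2^K}-2n^C\varepsilon\Big)US\ \ge\ 0.$$
All requirements on $n$ so far are independent of $\theta$, and they define $n_0$. Below $n_0$, condition (1) holds with equality.

### (S5) The exponent

For $j\ne1$ we have $\Gamma_j(\theta)<0$. Once $\theta\in\Theta_n$, Lemma 3(a,b) gives
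$$\mathscr E_n\le\sum_{j\ne1}h_j(\theta)+(1+2K\varepsilon)S(\theta)\le2S(\theta)\le n^Ce^{-V(\theta)}.$$
Consider any limit point of the minimizers defining $V(\theta)$ as $n\to\infty$. It satisfies $\Gamma_1\le0$ or, for nonuniform $w$, has a coordinate equal to 1. Since $m_c/n\to w_c$, the stated lower bounds on the exponent follow. The matching upper bound is Theorem 7(i), whose proof is independent of this section. This proves Theorem 2. □

We now turn to $\mathcal M_{\rm AOP}$. Sort the gaps $\varrho_2,\dots,\varrho_K$ as $\varrho_{(2)}\le\dots\le\varrho_{(K)}$, and put $H_3=\max_{k\ge2}k\varrho_{(k)}^{-2}$.

**THEOREM 6.** *$\mathcal M_{\rm AOP}$ is order-preserving, and its exponent on every instance is at least $\dfrac9{100\,H(K)H_3}$.*

PROOF. Conditionally on lines 1–3, line 4 satisfies (1), because it uses fresh samples and the scaling preserves ratios. Averaging gives (1) for $\mathcal M_{\rm AOP}$.

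Put $e_k=\sqrt{k/H_3}\le\varrho_{(k)}\le\frac12$. Consider the event that, for every coin and every $k$, the average of the first $\lfloor b_kn'\rfloor$ observations is within $0.3e_k$ of its mean. By Hoeffding's inequality, it fails with probability at most $C\exp\{-0.18n'/(H(K)H_3)\}$.

Assume this event, and suppose that action 1 is among $k$ survivors. Some survivor has gap at least $e_k$. By (2), the chosen pair therefore has $\varrho_{ij}(\theta)\ge0.4e_k$. In particular $j\ne1$, so action 1 survives throughout. Call $i$ the *witness* of $j$.

In line 4 the means are $\theta'=\frac34\theta$, so $\varrho_{ij}(\theta')\ge0.3e_k$. Give the action removed at step $k$ the radius $0.3e_k$, and give action 1 the radius $0.3e_2$. A witness never has a larger radius than the action it removes.

Suppose every coordinate of $x$ is strictly within its radius of $\theta'$. Then $\varrho_{ij}(x)>0$ for each $j\ne1$ and its witness $i$. Every chain of witnesses ends at action 1, and the relation $g_{ij}>0$ is transitive. Hence $\Gamma_1(x)>0$. Moreover, all $x_c<0.9$. Pinsker's inequality now gives
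$$\min\{I_w(\theta'),F_w(\theta')\}\ge\min_k2b_k(0.3e_k)^2=\frac{0.18}{H(K)H_3}.$$
Only finitely many designs can occur, so Theorem 2 and $n'/n\to\frac12$ complete the proof. □

The exponent guaranteed for $\mathcal M_{\rm SE}$ in [1] is $2/(H_2\ln2K)$. Here $H_2=\max_{i\ge2}i\varrho_i^{-2}$, with actions indexed by decreasing ratio. Among the $k-1$ smallest gaps, one has index at least $k$, so $H_3\le H_2$. Also $H(K)\le\ln 2K$. Thus Theorem 6 is always within a factor 23 of that guarantee. It is better by a factor of order $K$ when the worst action has by far the smallest gap, as happens when its reward and cost are both tiny.

## 5. LOWER BOUNDS FOR THE BERNOULLI SETTING

In this section all instances are Bernoulli, and (1) is needed only on such instances.

**THEOREM 7.**

*(i) Every order-preserving mechanism with design $w$ satisfies $\limsup_n-\frac1n\ln\mathscr E_n\le I_w(\theta)$ on every instance.*

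*(ii) The largest $\beta$ for which some order-preserving mechanism with design $w$ has exponent at least $\beta I_w(\theta)$ on all instances is*
$$\beta=\frac{\min_iw_i}{\max_iw_i}.$$

*(iii) If $K=2$ and $w_1\ne w_2$, then no order-preserving mechanism, even an adaptive one, has exponent at least $I_w(\theta)$ on all instances.*

Parts (ii) and (iii) use a change of measure to a tie at which one success "probability" exceeds 1.

**LEMMA 8.** *Suppose action 1 is best, $\kappa:=\lambda_1\mu_2/\mu_1>1$, and $\lambda_2=\kappa/(2\kappa-1)$. Every order-preserving mechanism satisfies, for every $n$,*
$$\mathbb E_\theta\big[(2\kappa-1)^{T_2(n)}\mathbf 1\{J_n\ne1\}\big]\ge\tfrac12.$$

PROOF. Let $F=1-p_1+p_2=\mathbb E[\mathbf 1\{J_n\ne1\}+\mathbf 1\{J_n=2\}]$. View $F$ as a polynomial in the first two reward means, with all other means fixed. By (1), $F(a,a\mu_2/\mu_1)=1$ for all small $a>0$, and hence for all $a$. In particular, $F(\lambda_1,\kappa)=1$.

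Expand $F(\lambda_1,z)$ over histories. Each term is a nonnegative multiple of $z^l(1-z)^{T_2(n)-l}$. Its modulus at $z=\kappa$ equals $(2\kappa-1)^{T_2(n)}$ times its value at $z=\lambda_2$. The triangle inequality finishes the proof. □

*Proof of Theorem 7.* (i) Take an interior $\theta'$ with $\Gamma_1(\theta')<0$. By (1), $\mathbb P_{\theta'}\{J_n\ne1\}\ge\frac12$. Under $\theta'$, the log-likelihood ratio of $\theta'$ to $\theta$, divided by $n$, converges in probability to $\sum_cw_cD(\theta'_c\|\theta_c)$. Hence
$$\mathscr E_n\ge\exp\Big\{-n\sum_cw_cD(\theta'_c\|\theta_c)-o(n)\Big\}.$$
Optimize over $\theta'$.

(ii) To attain the stated fraction, keep $n\min_iw_i+O(1)$ observations of each action and apply the uniform $\mathcal M_{\rm OP}$. Its exponent is $K(\min_iw_i)I_{\rm U}$, while $I_w\le K(\max_iw_i)I_{\rm U}$.

For the converse, relabel so that $w_1$ is largest and $w_2$ is smallest. Consider instances with
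$$\lambda_1=\mu_2=1-u,\qquad(\lambda_l,\mu_l)=(u,1-u)\quad(l\ge3),$$
where $(\mu_1,\lambda_2)\to(\mu,\lambda)\in(0,1)^2$ as $u\to0$. Action 1 is best for small $u$. We claim that
$$\liminf_{u\to0}I_w\ge w_1\ln\frac1\mu+w_2\ln\frac1\lambda. \tag{9}$$
Indeed, along any sequence on which $I_w$ is bounded, a limit point $x$ of the minimizers has $x_1^\lambda=1$, $x_j^\mu=1$ for $j\ge2$, and $x_l^\lambda=0$ for $l\ge3$. The constraint $\Gamma_1(x)\le0$ then forces $x_1^\mu=x_2^\lambda=1$, which gives (9).

Fix $\kappa>1$, and take $\mu_1=(1-u)^2/\kappa$ and $\lambda_2=\kappa/(2\kappa-1)$. Lemma 8 bounds the exponent by $w_2\ln(2\kappa-1)$. Together with (9), this gives
$$\beta\le\frac{w_2\ln(2\kappa-1)}{w_1\ln\kappa}.$$
Let $\kappa\to\infty$.

(iii) Assume $w_1>\frac12$, and suppose such a mechanism exists. Let $\theta$ be the instance above with $\kappa=2$. Obtain $\theta'$ from $\theta$ by lowering $\mu_1$ to a small $\nu$. The likelihood ratio of $\theta$ to $\theta'$ is at most $\nu^{-T_1(n)}$. Split the expectation in Lemma 8 according to whether $T_2(n)\le n/2$:
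$$\tfrac12\le3^{n/2}\mathscr E_n(\theta)+3^n\nu^{-n/2}\mathscr E_n(\theta').$$
We have $w_1\ln2+w_2\ln\frac32>\frac12\ln3$. Choose $\nu$ so that $(w_1-\frac12)\ln\frac1\nu>\ln3$. By (9), for a sufficiently small fixed $u$, both terms on the right tend to 0. This is a contradiction. □

### 5.1 Discussion

Lemmas 4 and 8 explain why the uniform design is special. Order preservation extends to ties outside the unit cube, and each such tie forces some error probability. With equal sample sizes, the part of an increase that would push one coin beyond 1 can be moved to the other coin in the product $\lambda_j\mu_i$, at no extra cost in (7). The empirical rule therefore already pays, in its exponent, for every complex tie. With unequal sample sizes, this exchange costs a factor of up to $\max_iw_i/\min_iw_i$.

Part (iii) also rules out a general reduction that makes every consistent mechanism order-preserving while keeping its exponents.

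## 6. THE DEGENERATE CASES

Xia et al. also consider the cases in which only the rewards, or only the costs, are random. One might expect (1) to be easier to meet there. In fact the exchange just described is no longer available, and the price becomes unbounded.

**THEOREM 9.** *Let $K=2$, with Bernoulli rewards and known deterministic costs $\mu_1<\mu_2$. For every $\beta>0$, there is an instance on which every order-preserving mechanism, adaptive or not, has exponent less than $\beta$ times that of $\mathcal M_{\rm U}$. The same holds for Bernoulli costs and known, unequal, deterministic rewards.*

PROOF. Take $\lambda_1\in(\mu_1/\mu_2,1)$, and define $\kappa$ and $\lambda_2$ as in Lemma 8. Action 1 is best, since $\kappa>\lambda_2$. The proof of Lemma 8 varies only the reward means, so it applies within this family. It gives
$$\mathscr E_n\ge\tfrac12\,(2\mu_2/\mu_1-1)^{-n}\qquad\text{for every }n.$$
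On the other hand, $\mathcal M_{\rm U}$ errs only if the average reward of action 1 is at most $\mu_1/\mu_2$. Its exponent is therefore at least $\frac12D(\mu_1/\mu_2\|\lambda_1)$, which tends to infinity as $\lambda_1\to1$.

For the second case, exchange rewards with costs. This reverses the order of the two actions, so exchange the two outputs as well. □

Consequently, the exact exponent of $\mathcal M_{\rm U}$, which Theorem 2 retains on all Bernoulli instances, cannot be retained on all distributions on $[0,1]$.

## 7. CONCLUSION AND FUTURE WORK

With Bernoulli rewards and costs, exact order preservation is free in the exponent under uniform exploration. Under any other fixed design, its worst-case price is exactly the ratio of the largest sampling proportion to the smallest. Under adaptive exploration, the elimination guarantee survives up to a constant.

Three questions remain. First, we have not made $n_0$ explicit, and the linear programs have size $n^{O(K)}$, so a practical version needs further work. Second, we do not know whether the exact exponent of $\mathcal M_{\rm SE}$ can be retained for $K\ge3$. Third, our construction uses the independence of an action's reward and cost, and the price of (1) without that assumption is open.
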